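\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{fullpage}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\e}{\mathrm{e}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{How small can a single-error-correcting code be\\ and still fail on a generalized diamond network?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An outer code for the generalized diamond network $\cN_s$ needs minimum distance at least three to withstand
one error. We ask for the smallest size $\mu$ of such a code for which nevertheless no network code works.
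Over two symbols no code fails unless $s\equiv 1\pmod 4$. For alphabet sizes $3\le a\le\varepsilon s^2$, with an
absolute constant $\varepsilon>0$, we prove $\mu=\Theta\big(a^s/(s\min\{s,a\})\big)$, and for every fixed prime power
$a\ge 3$ we prove $\mu\sim 3a^s/((a-1)s)$. A transition occurs when $\log a$ has order $s\log s$. If $a\ge 3$ and
$\log a=o(s\log s)$, then some code of size $o(a^s)$ fails. If $a\ge (s+1)^{5(s+1)}$ and $a\to\infty$, then
a failing code has to meet the Singleton bound $a^s$ asymptotically.

\medskip
\noindent
\textbf{Mathematics Subject Classification} 94B65
\end{abstract}

\section{Introduction}
\label{sec_intro}

Network error correction, see e.g.\ \cite{yeungcai}, changes its character when the adversary is confined to some
of the edges. Cut-set bounds need not be attained, and intermediate nodes may have to decode partially
\cite{bkr,br}. A basic test case is the generalized diamond network $\cN_s$, which is family~B in \cite{bkr}.
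The source sends one symbol to a node $V_1$ and $s+1$ symbols to a node $V_2$, and one of these $s+2$ symbols may be
altered. Then $V_1$ passes one symbol to the terminal, while $V_2$ can pass only $s$.

Previous work on $\cN_s$ concerns the \emph{largest} size $\sigma(\cN_s,a)$ of an outer code that can be corrected over
an alphabet of size $a$. Kurz \cite{kurz} reduced the correctability of a given code to a covering problem, and
determined or bounded $\sigma(\cN_s,a)$ for small parameters. Two of his lower bounds were improved by Hojny,
K{\i}l{\i}\c{c}, Kurz, and Ravagnani \cite{hkkr}. Minimum distance at least $3$ is necessary, and the computations in
\cite{kurz} show that it is often sufficient: apart from the perfect codes, \emph{every} optimal binary
one-error-correcting code of length at most $15$ can be corrected, whichever coordinate is sent to $V_1$.

This suggests the opposite extremal question. \emph{What is the smallest size $\mu(\cN_s,a)$ of a code with minimum
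distance at least $3$ that cannot be corrected on $\cN_s$?} Below this size the source may use any classical
one-error-correcting code. We have not found the question in the literature. The closest notion is the
separability of \cite{hkkr}, where a single network code has to serve all outer codes. Here the network code may be
adapted to the outer code.

For $a=2$ we show that no code fails unless $s\equiv 1\pmod 4$. This explains the computations just
mentioned and gives $\sigma(\cN_s,2)$ exactly for infinitely many $s$, see Theorem~\ref{thm_binary}. For $a\ge 3$ and large
$s$ the situation is different. Theorems~\ref{thm_fixed} and~\ref{thm_order} give
\[
  \mu(\cN_s,a)\sim\frac{3a^s}{(a-1)s}
  \qquad\text{and}\qquad
  \mu(\cN_s,a)=\Theta\!\left(\frac{a^s}{s\min\{s,a\}}\right),
\]
the former for fixed prime powers $a\ge 3$ and the latter uniformly for $3\le a\le\varepsilon s^2$.
Our main result, Corollary~\ref{cor_transition}, determines up to a constant factor in $\log a$ how large the
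alphabet has to be for minimum distance $3$ to become almost sufficient again. If $a\ge (s+1)^{5(s+1)}$ and $a\to\infty$, then all codes
with up to $(1-o(1))a^s$ codewords can be corrected. If $a\ge 3$ and $\log a=o(s\log s)$, then $o(a^s)$ codewords are
enough for a failure.

Section~\ref{sec_preliminaries} fixes the notation. The main tool, an isoperimetric inequality for
Reed--Solomon codes whose evaluation points form an additive group, is proved in Section~\ref{sec_structure}.
Lower and upper bounds for $\mu(\cN_s,a)$ follow in Sections~\ref{sec_lower} and~\ref{sec_upper}.
Section~\ref{sec_conclusion} summarizes the results and the remaining gaps.

\section{Preliminaries}
\label{sec_preliminaries}

Throughout, $s\ge 1$, $N:=s+1$, and $\cA$ is an alphabet of size $a\ge 2$. We write $\log$ for the binary logarithm and
$A_q(n,3)$ for the maximum size of a $q$-ary code of length $n$ and minimum Hamming distance at least $3$.
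Implied constants are absolute unless a parameter is declared to be fixed.

A \emph{network code} for $\cN_s$ is a pair of maps $F_{V_1}\colon\cA\to\cA$ and $F_{V_2}\colon\cA^N\to\cA^s$. An outer code
$C\subseteq\cA\times\cA^N$ \emph{can be corrected} if there is a network code such that the sent codeword is
determined by $\big(F_{V_1}(y),F_{V_2}(x)\big)$ whenever $(y,x)$ differs from it in at most one coordinate. Otherwise
$C$ \emph{fails}.

From now on a \emph{code} is a non-empty outer code of minimum distance at least $3$. By the Singleton bound it has
at most $a^s$ codewords.

\begin{definition}
  By $\mu(\cN_s,a)$ we denote the minimum size of a code that fails. If no code fails, then $\mu(\cN_s,a):=\infty$.
\end{definition}

We call the first coordinate of a codeword its \emph{color} and identify the codeword with its other $N$ coordinates.
So a code is a subset $C\subseteq\cA^N$ of minimum distance at least $2$, colored with at most $a$ colors in such a way
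that codewords at distance $2$ have different colors. The names of the colors play no role.
A set of codewords is \emph{rainbow} if its elements have pairwise different colors.

Two words are \emph{neighbors in direction $i$} if they differ exactly in coordinate $i$. A word $w$ and its neighbors
in direction $i$ form the \emph{line} $\ell_i(w)$. Two words at distance $2$ have exactly two common neighbors, their
\emph{midpoints}. The words in $\cA^N\setminus C$ are called \emph{points}, and $\tau(x)$ is the set of neighbors of the point
$x$ in $C$. A line contains at most one codeword. Hence the elements of $\tau(x)$ lie in different directions from $x$,
and $\tau(x)$ is rainbow.

\begin{definition}
  A set $B\subseteq C$ \emph{covers} the point $x$ if $\tau(x)\subseteq B$. By $\beta(C)$ we denote the minimum number of
  rainbow sets needed to cover all points $x$ with $|\tau(x)|\ge 2$.
\end{definition}

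The network enters our proofs only through the following result.

\begin{theorem}[{\cite[Theorem 12]{kurz}}]
  \label{thm_kurz}
  A code $C$ can be corrected iff $|C|+\beta(C)\le a^s$.
\end{theorem}

We use two facts on classical codes. By the bounds of Johnson \cite{johnson} and of Best and Brouwer \cite{bb},
\begin{equation}
  \label{eq_bb}
  A_2(n,3)\le\frac{2^n}{n+2}\ \text{ for even }n,\qquad A_2(n,3)\le\frac{2^n}{n+3}\ \text{ for }n\equiv 1\!\!\pmod 4,\ n\ge 5.
\end{equation}
Kabatiansky and Panchenko \cite{kp} proved that for every fixed prime power $q$
\begin{equation}
  \label{eq_kp}
  A_q(n,3)=(1-o(1))\,\frac{q^n}{n(q-1)}\qquad(n\to\infty).
\end{equation}

Let $H$ denote Shannon entropy. For a random word $\bc$ and a set $J$ of coordinates, $\bc_{-J}$ is the restriction
of $\bc$ to the coordinates outside $J$. For pairwise disjoint sets $J_1,\dots,J_r$ and any random variable $Z$ the chain rule gives
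Han's inequality \cite{han}
\begin{equation}
  \label{eq_han}
  H(\bc\mid Z)\ge\sum_{j=1}^r H(\bc\mid \bc_{-J_j},Z).
\end{equation}
For the uniform distribution on a non-empty set $W$ of words it yields
\begin{equation}
  \label{eq_lines}
  \log|W|\ge\frac1{|W|}\sum_{w\in W}\sum_i\log|W\cap\ell_i(w)|.
\end{equation}
Finally, suppose that a random subset $I$ of a finite set contains each element with probability $p>0$ and each pair of
different elements with probability at most $p^2$. For a fixed subset $D$ the variance of $|D\cap I|$ is then at most its mean, so that
Chebyshev's inequality gives
\begin{equation}
  \label{eq_cheb}
  \Pr\big(|D\cap I|<p\Delta/2\big)\le\frac{4}{p\Delta}\qquad\text{whenever }|D|\ge\Delta>0.
\end{equation}

\section{Structure of rainbow sets in Reed--Solomon codes}
\label{sec_structure}

Let $\gamma_1,\dots,\gamma_N$ be different elements of a finite field $\F$. The words $c\in\F^N$ with $\sum_i c_i=0$, colored
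by $\sum_i\gamma_ic_i$, form a code. Indeed, two of them at distance $2$ differ by $z(\be_i-\be_j)$ with $z\ne0$, where $\be_i$ is
a unit vector, so that their colors differ by $z(\gamma_i-\gamma_j)$. This is an extended generalized Reed--Solomon code.
We want to know how large a rainbow set $B$ has to be if at least $|B|$ words have $d\ge2$ neighbors in it.
Inequality~(\ref{eq_lines}) gives $\log|B|=\Omega(d)$. We show that a further factor of up to $\log N$ is gained if
the evaluation points $\gamma_i$ form an additive group.

In this section $\F$ has characteristic $2$, $E$ is an $\F_2$-subspace of $\F$ of size $L=2^g\ge 2$, and the
coordinates are indexed by $E$. A non-empty set $B\subseteq\F^E$ is called \emph{admissible} if $\sum_{\gamma\in E}c_\gamma$ is
the same for all $c\in B$ and the colors $\sum_{\gamma\in E}\gamma c_\gamma$ are pairwise different. In particular, a line
contains at most one element of $B$.

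\begin{lemma}
  \label{lemma_entropy}
  Let $\bc$ be uniformly distributed on an admissible set $B$. For $I\subseteq E$ put $h(I):=H(\bc\mid\bc_{-I})$, and for
  a subspace $E'\le E$ let $\Psi(E')$ be the sum of $h(I)$ over all cosets $I$ of $E'$ in $E$. If the sum of the subspaces
  $E_1,\dots,E_r\le E$ is direct, then
  \[
    \Psi(E_1)+\dots+\Psi(E_r)\le\log|B|.
  \]
\end{lemma}
\begin{proof}
  By (\ref{eq_han}) we have $\Psi(E')\le\log|B|$ for every $E'$, so that it suffices to prove
  $\Psi(E_1)+\Psi(E_2)\le\Psi(E_1\oplus E_2)$. Fix a coset $I=\gamma_0+(E_1\oplus E_2)$. For $j=1,2$ let $\mathcal J_j$ be the
  partition of $I$ into cosets of $E_j$ and let $Z_j:=\big(\sum_{\gamma\in J}\bc_\gamma\big)_{J\in\mathcal J_j}$.
  Writing each $\gamma\in I$ as $\gamma_0+\alpha_1+\alpha_2$ with $\alpha_j\in E_j$, we see that $\sum_{\gamma\in I}\gamma\bc_\gamma$ is a
  function of $Z_1$ and $Z_2$. So $Z_1$, $Z_2$, and $\bc_{-I}$ determine the color of $\bc$, and therefore $\bc$. Hence
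  \[
    h(I)\le \sum_{j=1}^2H(Z_j\mid\bc_{-I})=2h(I)-\sum_{j=1}^2H(\bc\mid Z_j,\bc_{-I}).
  \]
  Since the sum of all coordinates is constant, $(Z_j,\bc_{-I})$ is a function of $\bc_{-J}$ for every
  $J\in\mathcal J_j$. Thus (\ref{eq_han}) gives $H(\bc\mid Z_j,\bc_{-I})\ge\sum_{J\in\mathcal J_j}h(J)$. We obtain
  $h(I)\ge\sum_{J\in\mathcal J_1}h(J)+\sum_{J\in\mathcal J_2}h(J)$ and sum over $I$.
\end{proof}

The right dimension of the subspaces $E_j$ depends on how many of the relevant points share a line. The next lemma extracts a
substructure in which this is governed by a single parameter $k$.

\begin{lemma}
  \label{lemma_regular}
  Let $B$ be admissible and let $X$ be a set of at least $|B|$ words, each having at least $d$ neighbors in $B$, where $d$ is a positive integer.
  Then there are an integer $k\ge1$ and non-empty sets $X'\subseteq X$, $B'\subseteq B$ such that, with
  $k':=\lceil k/100\rceil$ and $m:=d/(40000k^2)$,
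  \begin{enumerate}
    \item[(a)] each $x\in X'$ satisfies $|X'\cap\ell_\gamma(x)|\ge k'$ for at least $d/8$ directions $\gamma$;
    \item[(b)] each $x\in X'$ has neighbors in $B'$ in at least $d/8$ directions;
    \item[(c)] each $c\in B'$ has neighbors in $X'$ in at least $m$ directions;
    \item[(d)] $|X'|\le 3200k\,(L/d)\,|B'|$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Join each $x\in X$ by an \emph{edge} to exactly $d$ of its neighbors in $B$. Each edge lies on one line, and the
  edges at $x$ lie on different lines. For $Y\subseteq X$ the \emph{$Y$-load} of a line is the number of edges on it
  that start in $Y$. Call $Y$ \emph{$k$-thick} if $|Y|\ge|B|/k$ and at least half of the $d|Y|$ edges starting in $Y$ lie
  on lines of $Y$-load at least $k$. The set $X$ is $1$-thick. Choose the integer $k$ maximal such that a $k$-thick
  set $Y$ exists. An edge starting in $Y$ is \emph{heavy} if its line has $Y$-load at least $k$, and \emph{light} if
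  this load is at most $400k$. It may be both.

  Let $Y_1$ consist of the elements of $Y$ with fewer than $d/4$ light edges, and assume $|Y_1|\ge|Y|/10$. At most
  $d|Y|/(400k)\le d|Y_1|/(40k)$ lines have $Y$-load larger than $400k$, and they carry at least $3d|Y_1|/4$ edges
  starting in $Y_1$. Those among them whose $Y_1$-load is smaller than $10k$ carry at most $d|Y_1|/4$ such edges. So $Y_1$ is
  $10k$-thick, which contradicts the choice of $k$. Hence $|Y_1|<|Y|/10$. By thickness at least $|Y|/3$ elements of $Y$
  have at least $d/4$ heavy edges. So the set $Y_0$ of the elements with at least $d/4$ edges of each kind satisfies $|Y_0|>|Y|/5$.

  Form one list of the heavy edges and one list of the light edges starting in $Y_0$, and apply the following rules as
  long as they remove something.
  \begin{enumerate}
    \item[(1)] If a line carries fewer than $k/100$ edges of the heavy list, remove them from that list.
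    \item[(2)] If an element of $B$ meets fewer than $d/(100k)$ edges of the light list, remove them from that list.
    \item[(3)] If an element of $Y_0$ has fewer than $d/8$ edges in one of the lists, remove it, and remove its edges from both lists.
  \end{enumerate}
  Rule (1) is applied at most once to each of at most $d|Y|/k$ lines, and rule (2) at most once to each of the
  $|B|\le k|Y|$ elements of $B$. Together they remove at most $d|Y|/50$ list entries. An element removed by rule (3) has
  lost more than $d/8$ entries through rules (1) and (2). So at most $8|Y|/50<|Y_0|$ elements are removed.

  Let $X'$ be the rest of $Y_0$, and let $B'$ consist of the elements of $B$ that meet a remaining light edge. Then (a) and (b) hold.
  Since a line carries at most $400k$ light edges, we also obtain (c) and $d|X'|/8\le400kL|B'|$, which is (d).
\end{proof}

\begin{theorem}
  \label{thm_iso}
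  There is an absolute constant $\kappa>0$ with the following property. If $B\subseteq\F^E$ is admissible, $d$ is an integer with $2\le d\le L$,
  and at least $|B|$ words have at least $d$ neighbors in $B$, then
  \[
    \log|B|\ge\kappa\,\frac{d\log L}{\log(2L/d)}.
  \]
\end{theorem}
\begin{proof}
  Let $X$ be the set of these words, which is disjoint from $B$, and apply Lemma~\ref{lemma_regular}. With a large absolute constant $K$ put
  \[
    \lambda:=\max\left\{\tfrac d8\log k',\,m\right\}\qquad\text{and}\qquad\nu:=\left\lceil\log\big(K(kL/d)^3\big)\right\rceil.
  \]
  Distinguishing $k\le100$ and $k>100$, we see that $\lambda=\Omega(d\log(2k))$. Moreover,
  $\nu=O(\log(2k)\log(2L/d))$. So it suffices to show
  \begin{equation}
    \label{eq_goal}
    \log|B|\ge\frac{g\lambda}{48\nu}.
  \end{equation}
  Every element of $X$ is a midpoint of two elements of $B$, so that $|X\cup B|\le|B|^2$. Applying (\ref{eq_lines}) to $X'$
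  and to $X'\cup B'$ gives $2\log|B|\ge\lambda$. This proves (\ref{eq_goal}) if $\nu>g$, and we now assume $\nu\le g$.

  Let $n:=2^\nu$ and $p:=n/L$, and let $I$ be a uniformly random affine subspace of $E$ of size $n$. For large $K$
  we have $pd/16\ge pm/2\ge2$. Call $x\in X'$ \emph{good} if $I$ contains at least $pd/16$ of its directions in (a) and at
  least $pd/16$ of its directions in (b). Call $c\in B'$ \emph{good} if $I$ contains at least $pm/2$ of its directions in (c).
  Let $b_X$ and $b_B$ be the numbers of elements of $X'$ and of $B'$ that are not good. Two given directions lie in $I$ with
  probability $\frac{n(n-1)}{L(L-1)}\le p^2$, so that (\ref{eq_cheb}) yields
  \[
    \mathbb E\,b_X\le\frac{64|X'|}{pd}\qquad\text{and}\qquad\mathbb E\,b_B\le\frac{4|B'|}{pm}.
  \]
  A \emph{flat} is a class of words that agree outside $I$. For a flat $\Phi$ meeting $B'$ write $X_\Phi:=X'\cap\Phi$ and
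  $B_\Phi:=B'\cap\Phi$. Call $\Phi$ \emph{regular} if at least half of $B_\Phi$ and at least half of $X_\Phi$ are good.

  First we show that regular flats are large. A regular flat contains a good element of $B'$, so that $X_\Phi\neq\emptyset$.
  Each good element of $X_\Phi$ is a midpoint of two elements of $B_\Phi$. Hence $|B_\Phi|\ge2$ and
  $|X_\Phi\cup B_\Phi|\le2|B_\Phi|^2\le|B_\Phi|^3$. On the other hand, (\ref{eq_lines}) gives
  $\log|X_\Phi|\ge\frac{pd}{32}\log k'$ and $\log|X_\Phi\cup B_\Phi|\ge pm/4$. Thus
  \begin{equation}
    \label{eq_flat}
    \log|B_\Phi|\ge p\lambda/12\qquad\text{for every regular flat }\Phi.
  \end{equation}

  Next we count the elements of $B'$ in irregular flats. The flats in which less than half of $B_\Phi$ is good contain
  at most $2b_B$ of them. In any other irregular flat, counting pairs of neighbors gives
  $\frac12|B_\Phi|\cdot\frac{pm}2\le n|X_\Phi|$, and these flats together contain at most $2b_X$ elements of $X'$. So the
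  number in question is at most $2b_B+8Lb_X/m$. By (d) its expectation is at most
  \[
    \frac{8|B'|}{pm}+\frac{512L|X'|}{pmd}=O\!\left(\frac{(kL/d)^3}{n}\right)|B'|.
  \]
  The implied constant does not depend on $K$, so that this is at most $|B'|/2$ for large $K$.

  Now define $h$ and $\Psi$ as in Lemma~\ref{lemma_entropy} for the admissible set $B'$. Since
  $h(I)=\sum_\Phi\frac{|B_\Phi|}{|B'|}\log|B_\Phi|$, we conclude $\mathbb E\,h(I)\ge p\lambda/24$ from (\ref{eq_flat}).
  Choose a uniformly random ordered basis of $E$. Let $E_1,\dots,E_r$, where $r=\lfloor g/\nu\rfloor\ge g/(2\nu)$, be
  spanned by consecutive blocks of $\nu$ basis vectors. Each $E_j$ is a uniformly random subspace with $1/p$ cosets, so that
  $\mathbb E\,\Psi(E_j)=\mathbb E\,h(I)/p\ge\lambda/24$. Lemma~\ref{lemma_entropy} gives $\log|B'|\ge r\lambda/24$, and
  (\ref{eq_goal}) follows.
\end{proof}

\section{Binary codes and lower bounds for the sizes of failing codes}
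\label{sec_lower}

For two symbols the covering problem reduces to counting pairs.

\begin{theorem}
  \label{thm_binary}
  Let $a=2$. If $s\not\equiv1\pmod4$, then every code can be corrected, so that $\mu(\cN_s,2)=\infty$ and
  $\sigma(\cN_s,2)=A_2(s+2,3)$. For arbitrary $s$, every code of size at most $2^{s+2}/(s+5)$ can be corrected, and every code
  of size larger than $2^{s+2}/(s+4)$ fails.
\end{theorem}
\begin{proof}
  A rainbow set has at most two elements. So $\beta(C)$ is the number of unordered pairs of codewords at distance $2$, and
  exactly $2\beta(C)$ points have two neighbors in $C$, as noted in \cite[Section 4]{kurz}. The codewords at distance $2$ from a given $c\in C$
  all have the same color. Hence they differ from $c$ in pairwise disjoint pairs of coordinates, and
  $\beta(C)\le\lfloor N/2\rfloor|C|/2$. So $|C|+\beta(C)$ is at most $(s+4)|C|/4$ for even $s$ and at most $(s+5)|C|/4$ for
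  odd $s$. The positive statements now follow from Theorem~\ref{thm_kurz} and (\ref{eq_bb}) with $n=s+2$.

  Summing over all points, we get $2\beta(C)\ge\sum_x(|\tau(x)|-1)=N|C|-(2^N-|C|)$. Hence
  $|C|+\beta(C)\ge(s+4)|C|/2-2^s$, which gives the last statement.
\end{proof}

Since $A_2(11,3)=144<2^{11}/14$, see \cite[Table 1]{kurz}, the theorem accounts for all computations with optimal binary codes in
\cite{kurz}. The Hamming codes shortened at most three times are optimal \cite{bb}. So we also obtain
\[
  \sigma(\cN_s,2)=2^{s+2-m}\qquad\text{for } m\ge3\text{ and }s+2\in\{2^m-4,\,2^m-3,\,2^m-2\}.
\]

For general alphabets we start with two bounds for $\beta(C)$ that are linear in $|C|$. The second one does not involve the
alphabet. Its proof uses the greedy coloring by decreasing size of Chang and Lawler \cite{cl}.

\begin{lemma}
  \label{lemma_linear}
  Every code satisfies $\beta(C)\le\frac13N(a-1)|C|$ and $\beta(C)\le\frac32Ns|C|$. Consequently,
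  \[
    \mu(\cN_s,a)>\max\left\{\frac{3a^s}{N(a-1)+3},\ \frac{2a^s}{3Ns+2}\right\}.
  \]
\end{lemma}
\begin{proof}
  Let $\cT$ be the family of the inclusion-maximal sets among the $\tau(x)$ with $|\tau(x)|\ge2$. If $T\in\cT$ has two
  elements, then both of their midpoints $x$ satisfy $\tau(x)=T$. Hence
  $3\beta(C)\le3|\cT|\le\sum_x|\tau(x)|=N(a-1)|C|$.

  Fix a color $y$. Given $c'\in C$ and two coordinates, at most one codeword of color $y$ differs from $c'$ exactly in
  these coordinates. So there are at most $2\binom N2|C|=Ns|C|$ triples $(c,c',x)$ in which $c,c'\in\tau(x)$ are different and $c$ has color
  $y$. A set $T\in\cT$ containing the color $y$ accounts for at least $\max\{2,|T|-1\}$ such triples with $\tau(x)=T$.
  Therefore a member of $\cT$ of size $d$ shares a color with at most
  \[
    \frac{d}{\max\{2,d-1\}}\,Ns|C|\le\frac32Ns|C|
  \]
  members of size at least $d$, including itself. Going through $\cT$ by non-increasing size, we can split it greedily
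  into at most $\frac32Ns|C|$ classes such that no two members of a class share a color. The union of each class is rainbow.
  The bound for $\mu(\cN_s,a)$ follows from Theorem~\ref{thm_kurz}.
\end{proof}

Over very large alphabets $\beta(C)$ is negligible compared to $a^s$, whatever the code looks like. The proof uses
random binning, cf.\ \cite{sw}, separately in each coordinate. This keeps many points of a line in one bin, and these points
share the codeword of the line.

\begin{theorem}
  \label{thm_hash}
  If $a\ge N^{5N}$, then every code satisfies $\beta(C)\le200N^3a^{s-1/s}\ln a$. Consequently,
  \[
    \mu(\cN_s,a)>a^s-200N^3a^{s-1/s}\ln a.
  \]
\end{theorem}
\begin{proof}
  Define the real number $k>0$ by $(1+k)^s=a/(\e N^2)$ and put $m:=\lceil a/k\rceil$. Choose maps
  $f_1,\dots,f_N\colon\cA\to\{1,\dots,m\}$ independently and uniformly at random, and let $f(x):=(f_1(x_1),\dots,f_N(x_N))$. Call a
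  point $x$ \emph{bad} if there are $c\in\tau(x)$ and a codeword $c'\ne c$ of the same color such that $f(c')$ and $f(x)$
  differ in at most one coordinate.

  For each $w\in\{1,\dots,m\}^N$, the union of the sets $\tau(x)$ over all points $x$ with $f(x)=w$ that are not bad is rainbow.
  Indeed, if $x,x'$ are such points and $c\in\tau(x)$, $c'\in\tau(x')$ have the same color, then $f(c')$ differs from $f(x')=f(x)$ in at most one
  coordinate, so that $c'=c$. Thus $m^N$ rainbow sets cover all points that are not bad.

  Fix a point $x$, a codeword $c\in\tau(x)$, and a coordinate $i$. A codeword $c'\neq c$ of the color of $c$ has distance at least $2$
  from $x$, so that $J:=\{j\ne i: c'_j\ne x_j\}$ is non-empty. By the Singleton bound on the coordinates $J\cup\{i\}$, a given set
  $J$ occurs for at most $a^{|J|-1}$ such codewords. For each of them, $f(c')$ and $f(x)$ agree outside $i$ with probability
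  $m^{-|J|}$. Summing over $c$, $i$, and $J$, we see that $x$ is bad with probability at most
  $N^2(1+a/m)^s/a\le1/\e$.

  Repeat the experiment $r:=\lfloor N\ln a\rfloor+1\le1.1N\ln a$ times independently. The expected number of points that are bad every
  time is smaller than $1$, so that $\beta(C)\le rm^N$.

  It remains to estimate $m^N$. From $(\e N^2)^{1/s}\le4\e$ and $a^{1/s}\ge\max\{243,N^5\}$ we get $k\ge a^{1/s}/12\ge N$.
  Hence $k^s\ge(1+k)^s/\e=a/(\e N)^2$. Moreover, $k\le a/N^2$ gives $m\le(1+N^{-2})\,a/k$. Therefore
  \[
    m^N\le\e^{1/2}\,\frac{a^N}{k^N}\le\e^{5/2}N^2\,\frac{a^s}{k}\le147N^2a^{s-1/s}.\qedhere
  \]
\end{proof}

\begin{example}
  \label{ex_exponent}
  The exponent $s-1/s$ cannot be lowered. Fix $s\ge2$ and let $a$ be a large prime power. Delete any
  $t:=\lfloor a^{s-1/s}/2\rfloor$ codewords from a Reed--Solomon code of size $a^s$, as described at the beginning of
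  Section~\ref{sec_structure}. At least $a^N-a^s-tNa=(1-o(1))a^N$ points still have $N$ neighbors in the resulting code $C$.
  If a rainbow set covers a set $X$ of such points, then in each direction at most $a$ lines meet $X$. The Loomis--Whitney
  inequality \cite{lw} bounds $|X|^{N-1}$ by the product of these $N$ numbers of lines, so that $|X|\le a^{N/s}$. Hence $\beta(C)\ge(1-o(1))a^{s-1/s}>t$ and $C$ fails.
  Together with Theorem~\ref{thm_hash} this gives $\mu(\cN_s,a)=a^s-a^{s-1/s+o(1)}$.
\end{example}

\section{Upper bounds for the minimum sizes of failing codes}
\label{sec_upper}

Our small failing codes use only some of the available colors, which limits the size of their rainbow sets. The first construction
is a variant of the usual product constructions for perfect codes, cf.\ \cite{phelps}.

\begin{lemma}
  \label{lemma_groups}
  Let $q\le N$ be a prime power, $n:=\lceil N/q\rceil$, and $n':=\lfloor N/q\rfloor$. Let $\emptyset\neq D\subseteq\F_q^n$ have minimum
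  distance at least $3$ and let $1\le r\le q$. Then there is a code $C\subseteq\F_q^N$ with $r$ colors and $r|D|q^{N-n-1}$
  codewords for which at least $|D|\,n'(q-1)\,q^{N-n}$ points $x$ satisfy $|\tau(x)|=r$.
\end{lemma}
\begin{proof}
  Split the coordinates into $n'$ groups of size $q$ and at most one smaller group. Label the coordinates $i$ within each
  group by different elements $\gamma_i\in\F_q$, and let $\Sigma(x)\in\F_q^n$ list the coordinate sums of $x$ over the groups.
  Choose $R\subseteq\F_q$ with $|R|=r$. Let $C$ consist of the words $c$ with $\Sigma(c)\in D$ whose color
  $\sum_i\gamma_ic_i$ lies in $R$. Two different codewords at distance at most $2$ have the same image under $\Sigma$. So they
  differ by $z(\be_i-\be_j)$ with $i,j$ in one group, and their colors are different. The color is a non-zero linear
  form on $\ker\Sigma$, which gives the size of $C$.

  Suppose that $\Sigma(x)$ arises from a word of $D$ by adding $z\neq0$ in the position of a group of size $q$. The neighbors
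  of $x$ that $\Sigma$ maps into $D$ are the words $x-z\be_i$ with $i$ in this group. They have all $q$ colors, so that $|\tau(x)|=r$.
  There are $|D|\,n'(q-1)\,q^{N-n}$ such points $x$.
\end{proof}

\begin{example}
  \label{ex_binary}
  Let $a=q=r=2$ and $s=2^m-3$ with $m\ge3$, and let $D$ be a subset of the Hamming code of length $N/2=2^{m-1}-1$. Then $|C|$ can be
  any positive multiple of $2^{N/2}$ up to $2^{s+2}/(s+3)$. By the proof of Theorem~\ref{thm_binary} we have $\beta(C)=N|C|/4$, and
  each codeword is at distance $2$ from exactly $N/2$ others. Hence
  \[
    \frac{2^{s+2}}{s+5}<\mu(\cN_s,2)\le\frac{2^{s+2}}{s+5}+2^{(s+1)/2}.
  \]
  Between the two bounds of Theorem~\ref{thm_binary} the size alone need not decide. For $s=13$ and $|D|=15$ we get a failing
  code with $1920$ codewords. For $|D|=16$ we have $|C|=2048$ and $\beta(C)=7168$. Deleting $128$ codewords of one color lowers
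  $\beta$ by $7\cdot128$. Since $1920+6272=2^{13}$, this code with $1920$ codewords can be corrected. In particular,
  $1920\le\sigma(\cN_{13},2)\le1927$, where the upper bound in \cite{kurz} is $2047$.
\end{example}

\begin{theorem}
  \label{thm_fixed}
  Let $a\ge3$ be fixed. Then $\mu(\cN_s,a)\le5a^s/s$ for all sufficiently large $s$. If $a$ is a prime power, then
  \[
    \mu(\cN_s,a)=\big(1+O(1/s)\big)\,\frac{3a^s}{(a-1)s}.
  \]
\end{theorem}
\begin{proof}
  We use Lemma~\ref{lemma_groups} with $r=3$. A point with three neighbors in a code is their coordinatewise majority. So,
  in a code $C$ with three colors, a rainbow set covers at most one such point, and $\beta(C)$ is at least the number of these points.

  Let $q=a$ be a prime power. By (\ref{eq_kp}) we can choose $|D|=\lfloor a^{n-1}/(n'(a-1))\rfloor+1$ for large $s$. Then
  $\beta(C)>a^s$, so that $C$ fails, and
  \[
    |C|\le\frac{3a^s}{(a-1)\,an'}+3a^{s-n}.
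  \]
  Since $an'=s+O(1)$, this matches the lower bound of Lemma~\ref{lemma_linear} as claimed.

  If $a$ is not a prime power, choose a prime power $q>a$ such that $\theta:=(a-1)/(q-1)$ satisfies $a\theta^3>1$. We can take
  $q=7$ for $a=6$, and a power of $2$ below $2a$ for $a\ge10$. Let $|D|=A_q(n,3)$. By (\ref{eq_kp}), $(1-o(1))q^N$ points have three
  neighbors in $C$. Choose subsets $A_1,\dots,A_N\subseteq\F_q$ of size $a$ independently and uniformly at random. A point and its three
  neighbors lie in $A_1\times\dots\times A_N$ with probability $(a/q)^N\theta^3$. For some choice this happens for
  at least $(1-o(1))\theta^3a^N>a^s$ points. Identifying each $A_i$ with $\cA$, the codewords in this product form a failing code. By the
  sphere-packing bound, applied to each color, its size is at most $3a^N/(N(a-1))\le5a^s/s$.
\end{proof}

If $a$ grows with $s$, we cut our codes out of Reed--Solomon codes. Let $a\ge4$, $N\ge32$, and $M:=\max\{N,a\}$. Let $Q$ be the
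power of $2$ with $M\le Q<2M$. Fix $\F_2$-subspaces $U,E\le\F_Q$ with $a\le|U|<2a$ and $N\le|E|<2N$, and different elements
$\gamma_1,\dots,\gamma_N\in E$. We take $\cA\subseteq U$ and give $c\in\cA^N$ the color $\sum_i\gamma_ic_i\in\F_Q$.

\begin{lemma}
  \label{lemma_box}
  Let $a^N/N^2\le v<a^N$. Then there is a set $P\subseteq\cA^N$ of words with a common coordinate sum such that
  \begin{enumerate}
    \item[(a)] each color occurs at most $8v/(aM)$ times in $P$;
    \item[(b)] more than $v/16$ words of $\cA^N$ have at least $N/16$ neighbors in $P$.
  \end{enumerate}
  The neighbors in $P$ of any word have different colors, and every non-empty subset of $P$ with at most $a$ colors is a code.
\end{lemma}
\begin{proof}
  Starting from $\cA^N$, replace the factors one at a time by subsets of size $\lceil a/2\rceil$. Each step shrinks the product
  by a factor of at most $2$, and at the end its size is at most $(2a/3)^N\le v$. So one of these products $\Pi$ satisfies
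  $v<|\Pi|\le2v$. Let $P$ consist of the words in $\Pi$ with the most frequent coordinate sum. All sums lie in $U$, so that
  $|P|\ge|\Pi|/(2a)$. As in Section~\ref{sec_structure}, $P$ has minimum distance at least $2$ and words of $P$ at distance $2$ have
  different colors. This proves the last statement.

  A color class has at most $|\Pi|/(a/2)^2$ elements by the Singleton bound, and at most $|\Pi|/(N(a/2-1))\le4|\Pi|/(aN)$ elements
  by the sphere-packing bound. This gives (a). There are at least $|P|\cdot Na/4\ge N|\Pi|/8$ pairs of neighbors in $P\times\Pi$, and
  no word has more than $N$ neighbors in $P$. So at least $|\Pi|/16$ words have at least $N/16$ neighbors in $P$.
\end{proof}

\begin{theorem}
  \label{thm_order}
  There is an absolute constant $\varepsilon>0$ such that, uniformly for $3\le a\le\varepsilon s^2$,
  \[
    \mu(\cN_s,a)=\Theta\!\left(\frac{a^s}{s\min\{s,a\}}\right).
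  \]
\end{theorem}
\begin{proof}
  The lower bound is Lemma~\ref{lemma_linear}. Choose $\varepsilon\le2^{-16}$ so small that $s\ge\sqrt{3/\varepsilon}$ is
  sufficiently large in Theorem~\ref{thm_fixed} for all $3\le a\le2^{16}$. This settles these alphabet sizes.

  For $2^{16}<a\le\varepsilon s^2$ we can apply Lemma~\ref{lemma_box} with $v:=2^{16}a^sM^2/N^2$. Choose two different colors in $\F_Q$ uniformly at
  random, and let $C$ consist of the words in $P$ with these colors. A word as in (b) has two neighbors in $C$ with
  probability at least $(N/16)(N/32)/Q^2\ge2^{-11}N^2/M^2$. So, for some choice, more than $2^{-15}vN^2/M^2=2a^s$ points have two
  neighbors in $C$. A rainbow set has at most two elements and covers at most two of these points. Hence $\beta(C)>a^s$
  and $C$ fails. By (a) we have $|C|\le16v/(aM)=2^{20}a^s/(N\min\{N,a\})$.
\end{proof}

\subsection{Upper bounds for large alphabets based on the structure of rainbow sets}
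\label{subsec_large}

For larger alphabets we need more colors, and then the mere size of a rainbow set says too little about the number of
points it covers. Here we use Theorem~\ref{thm_iso}.

\begin{theorem}
  \label{thm_large}
  There is an absolute constant $\eta_0>0$ such that, for all integers $a=N^{\eta N}$ with $a\ge N$ and $\eta\le\eta_0$,
  \[
    \mu(\cN_s,a)=O\big(\eta^2\log^2(1/\eta)\big)\cdot a^s.
  \]
\end{theorem}
\begin{proof}
  We take $\eta_0\le1/32$. From $a\ge N$ we get $\eta N\ge1$, so that $N\ge32$ and $M=a$. With $\kappa$ from
  Theorem~\ref{thm_iso} put
  \[
    \delta:=\max\{4,2/\kappa\}\cdot\eta\log(1/\eta),\qquad d:=\lceil\delta N\rceil,\qquad r:=\lceil128da/N\rceil.
  \]
  Then $4\le d\le2\delta N$ and $a/N\le r\le512\delta a$. If $\eta_0$ is small enough, we have $d\le N$ and $32r<a$. So
  Lemma~\ref{lemma_box} applies with $v:=32ra^s$.

  Choose a set of $r$ colors in $\F_Q$ uniformly at random, and let $C$ consist of the words in $P$ with these colors. We use
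  (\ref{eq_cheb}) with $p=r/Q$ and $\Delta=N/16$, where $p\Delta\ge4d$. It shows that a word as in Lemma~\ref{lemma_box}(b)
  has fewer than $d$ neighbors in $C$ with probability at most $1/d\le1/2$. So we can fix $C$ such that more than $v/32=ra^s$
  points $x$ satisfy $|\tau(x)|\ge d$.

  Let $B\subseteq C$ be a non-empty rainbow set, so that $|B|\le r<a$. Appending zero coordinates for the elements of
  $E\setminus\{\gamma_1,\dots,\gamma_N\}$ turns $B$ into an admissible subset of $\F_Q^E$. With $L=|E|<2N$ we have
  $\log(2L/d)\le\log(4/\delta)\le\log(1/\eta)$, and therefore
  \[
    \kappa\,\frac{d\log L}{\log(2L/d)}\ge\kappa\,\frac{\delta N\log N}{\log(1/\eta)}\ge2\eta N\log N=2\log a>\log|B|.
  \]
  By Theorem~\ref{thm_iso}, fewer than $|B|\le r$ words have at least $d$ neighbors in $B$. So a rainbow set covers fewer than
  $r$ of the points with $|\tau(x)|\ge d$. Hence $\beta(C)>a^s$ and $C$ fails. Finally, Lemma~\ref{lemma_box}(a) gives
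  $|C|\le8rv/a^2=256r^2a^{s-2}\le2^{26}\delta^2a^s$.
\end{proof}

\begin{corollary}
  \label{cor_transition}
  Consider a sequence of parameters $(s,a)$ with $a\ge3$.
  \begin{enumerate}
    \item[(a)] If $\log a=o(s\log s)$, then $\mu(\cN_s,a)=o(a^s)$.
    \item[(b)] If $a\ge(s+1)^{5(s+1)}$ and $a\to\infty$, then $\mu(\cN_s,a)\ge(1-o(1))\,a^s$.
  \end{enumerate}
\end{corollary}
\begin{proof}
  In (a) we have $s\to\infty$. We use Theorem~\ref{thm_order} if $a<N$, and Theorem~\ref{thm_large} with $\eta\to0$ otherwise.
  In (b) the number $b:=a^{1/s}\ge N^5$ tends to infinity, and $N^3a^{-1/s}\ln a\le N^4b^{-1}\ln b\le b^{-1/5}\ln b\to0$.
  So the claim follows from Theorem~\ref{thm_hash}.
\end{proof}

The failures in (a) are caused by the choice of the code. Over some of these alphabets, codes of almost maximum size can be
corrected if the evaluation points are linearly independent instead of being crowded into a subspace.

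\begin{example}
  \label{ex_independent}
  Let $a=k^s$ for a prime power $k\ge3$, let $\gamma_1,\dots,\gamma_s$ be a basis of $\F_a$ over $\F_k$, and let $\gamma_N=0$.
  Consider the Reed--Solomon code with these evaluation points. The color is injective on
  $W:=\{w\in\F_k^N:\sum_iw_i=0\}$, so that for $z\in\F_a\setminus\{0\}$ the cosets of $zW$ in the code are rainbow. A point $x$ with
  coordinate sum $z$ has $\tau(x)=\{x-z\be_i:1\le i\le N\}$, which lies in one of these cosets. There are at most
  $\frac{a-1}{k-1}\,a^{s-1}$ cosets altogether, and their intersections with a subcode give a cover for the subcode. So every subcode of size at most
  $\big(1-\frac1{k-1}\big)a^s$ can be corrected. If $k\to\infty$ and $k=s^{o(1)}$, we thus have $\sigma(\cN_s,a)\sim a^s$, while
  $\mu(\cN_s,a)=o(a^s)$.
\end{example}

\section{Conclusion}
\label{sec_conclusion}

We have asked up to which size minimum distance $3$ guarantees that an outer code can be corrected on $\cN_s$. For two symbols the
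guarantee holds without any size restriction in three of the four residue classes of $s$ modulo $4$. For $a\ge3$ it covers only a vanishing
fraction of the Singleton bound as long as $\log a=o(s\log s)$, and almost all of it for large $a\ge(s+1)^{5(s+1)}$.
Table~\ref{table_summary} collects the results.

\begin{table}[htp]
  \begin{center}
    \small
    \renewcommand{\arraystretch}{1.35}
    \begin{tabular}{lll}
      \hline
      parameters & $\mu(\cN_s,a)$ & reference\\
      \hline
      $a=2$, $s\not\equiv1\pmod4$ & $\infty$ & Theorem~\ref{thm_binary}\\
      $a=2$, $s=2^m-3$, $m\ge3$ & $2^{s+2}/(s+5)+O(2^{s/2})$ & Example~\ref{ex_binary}\\
      $a\ge3$ a fixed prime power, $s\to\infty$ & $\sim3a^s/((a-1)s)$ & Theorem~\ref{thm_fixed}\\
      $3\le a\le\varepsilon s^2$ & $\Theta\big(a^s/(s\min\{s,a\})\big)$ & Theorem~\ref{thm_order}\\
      $a=N^{\eta N}\ge N$, $\eta\le\eta_0$ & $\Omega(a^s/s^2)$ and $O\big(a^s\eta^2\log^2(1/\eta)\big)$ & Lemma~\ref{lemma_linear}, Theorem~\ref{thm_large}\\
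      $a\ge N^{5N}$ & $>a^s-200N^3a^{s-1/s}\ln a$ & Theorem~\ref{thm_hash}\\
      $s\ge2$ fixed, $a\to\infty$ a prime power & $a^s-a^{s-1/s+o(1)}$ & Example~\ref{ex_exponent}\\
      \hline
    \end{tabular}
    \caption{The minimum size of a failing code, where $N=s+1$.}
    \label{table_summary}
  \end{center}
\end{table}

Several gaps remain. We have not determined the order of magnitude of $\mu(\cN_s,a)$ for $\varepsilon s^2<a<N^{5N}$. In the range of
Theorem~\ref{thm_large} our bounds differ by a factor $O(\log^2a)$. In particular, we do not know whether $\mu(\cN_s,a)/a^s$ passes
from $0$ to $1$ gradually or jumps at a single value of $\eta$. The constant $3$ in Theorem~\ref{thm_fixed} is shown to be sharp only for prime powers.
Finally, for $a=2$ and $s\equiv1\pmod4$ we do not know whether a failing code can exist if $s+3$ is not a power of $2$. By
Theorem~\ref{thm_binary} this would require $A_2(s+2,3)>2^{s+2}/(s+5)$.

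\begin{thebibliography}{99}

\bibitem{bkr}
A.~Beemer, A.~B. K{\i}l{\i}\c{c}, and A.~Ravagnani.
Network decoding. arXiv:2205.14655, 2022.

\bibitem{br}
A.~Beemer and A.~Ravagnani.
The curious case of the diamond network. arXiv:2107.02144, 2021.

\bibitem{bb}
M.~R. Best and A.~E. Brouwer.
The triply shortened binary Hamming code is optimal.
\emph{Discrete Mathematics}, 17:235--245, 1977.

\bibitem{cl}
W.~I. Chang and E.~L. Lawler.
Edge coloring of hypergraphs and a conjecture of Erd\H{o}s, Faber, Lov\'asz.
\emph{Combinatorica}, 8:293--295, 1988.

\bibitem{han}
T.~S. Han.
Nonnegative entropy measures of multivariate symmetric correlations.
\emph{Information and Control}, 36:133--156, 1978.

\bibitem{hkkr}
C.~Hojny, A.~B. K{\i}l{\i}\c{c}, S.~Kurz, and A.~Ravagnani.
Capacity of non-separable networks with restricted adversaries. arXiv:2603.08246, 2026.

\bibitem{johnson}
S.~M. Johnson.
A new upper bound for error-correcting codes.
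\emph{IRE Transactions on Information Theory}, 8:203--207, 1962.

\bibitem{kp}
G.~A. Kabatiansky and V.~I. Panchenko.
Unit sphere packings and coverings of the Hamming space.
\emph{Problems of Information Transmission}, 24(4):261--272, 1988.

\bibitem{kurz}
S.~Kurz.
Capacity of an infinite family of networks related to the diamond network for fixed alphabet sizes.
arXiv:2212.00060, 2022.

\bibitem{lw}
L.~H. Loomis and H.~Whitney.
An inequality related to the isoperimetric inequality.
\emph{Bulletin of the American Mathematical Society}, 55:961--962, 1949.

\bibitem{phelps}
K.~T. Phelps.
A general product construction for error correcting codes.
\emph{SIAM Journal on Algebraic and Discrete Methods}, 5:224--228, 1984.

\bibitem{sw}
D.~Slepian and J.~K. Wolf.
Noiseless coding of correlated information sources.
\emph{IEEE Transactions on Information Theory}, 19:471--480, 1973.

\bibitem{yeungcai}
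R.~W. Yeung and N.~Cai.
Network error correction, part I: Basic concepts and upper bounds.
\emph{Communications in Information and Systems}, 6(1):19--36, 2006.

\end{thebibliography}

\end{document}
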